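\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\qr}{\mathbb{Q}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{A Universal Gumbel Law for Local Linear Regression\\ in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

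\begin{document}
\maketitle

\begin{abstract}
We derive the limit distribution of the maximal deviation of local linear estimators for the mean of a locally stationary time series in a separable Banach space, and for its derivative. The limit is Gumbel for every norm and every non-zero long-run covariance, and its scale depends on the errors through a single number. Besides standard conditions on moments and dependence, the essential requirement is that sums of $k$ errors have expected norm $o(\sqrt{k\log k})$. For i.i.d.\ errors, this requirement is also necessary. Gaussian approximation fails in this generality: in $C([0,1])$, critical values computed from Gaussian errors with the correct covariance can have coverage tending to zero along a subsequence, even if the errors are bounded, independent and satisfy the central limit theorem. In contrast, permuting blocks of residuals yields asymptotically exact simultaneous confidence bands. The proofs rest on a dimension-free ratio limit theorem for the tails of norms of independent sums.
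\end{abstract}

\section{Introduction}\label{sec:intro}

The mean of a functional time series, such as a sequence of temperature curves or video frames, often drifts slowly over time. An estimate of this mean is most useful together with a band that covers it at all times simultaneously. Such a band shows whether the mean has changed, when it did so and by how much. Depending on the application, distances are measured in $L^2([0,1])$, $L^1([0,1])$, $C([0,1])$ or $C^k([0,1])$. We therefore work in a separable Banach space $(V,\|\cdot\|)$ and observe
\begin{equation}\label{eq:model}
X_i=\mu\big(\tfrac in\big)+\eps_i,\qquad i=1,\dots,n,
\end{equation}
with an unknown mean $\mu:[0,1]\to V$ and centered errors that may be dependent and non-stationary. \citet{heinrichs2025} extended the local linear estimator and its Jackknife version $\tilde\mu_n$ to this model, and showed that $\tilde\mu_n(t)-\mu(t)$ is uniformly close to a kernel-weighted sum of the errors. To turn this approximation into inference, one needs the distribution of $\sup_t\|\tilde\mu_n(t)-\mu(t)\|$.

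In finite dimensions, maximal deviations of kernel estimators have Gumbel limits. This goes back to \citet{bickel1973}, and versions for trends of time series are due to \citet{wu2007}, \citet{zhou2010} and \citet{bucher2021}. For density estimators with non-constant variance, \citet{gine2004} obtained a Gumbel limit with an implicit centering. The proofs replace the errors by Gaussian ones and then use exact tail asymptotics for Gaussian suprema.

Both steps are problematic for functional data. The tail asymptotics depend on the geometry of the set where the variance is maximal, and the central limit theorem may hold at an arbitrarily slow rate \citep{rhee1984}. For the supremum norm, \citet{dette2021} and \citet{bastian2024} avoid limit distributions, in the spirit of \citet{cck2014}, and use high-dimensional Gaussian approximations for discretized curves. \citet{bastian2026} construct bands for partially observed curves. \citet{dette2021} point out that it is unclear whether a classical limit theory exists in their setting. In general Banach spaces, \citet{heinrichs2026} recently proved a functional central limit theorem for locally stationary series. Weak convergence, however, does not describe a maximum over a growing number of windows.

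We show that a classical limit theory exists, and that it has the same form in every separable Banach space. The maximal deviation is asymptotically Gumbel, without any smoothness of the norm, entropy bound, rate in the central limit theorem, or condition on the set of maximal variance (Theorem~\ref{thm:gumbel}). Only the centering depends on the details of the model. A permutation scheme accounts for it and gives asymptotically exact bands (Theorem~\ref{thm:band}). For i.i.d.\ errors our growth condition is necessary, and the centering is not determined by the covariances, so that Gaussian critical values can fail (Theorem~\ref{thm:sharp}).

The main tool is Proposition~\ref{prop:ratio}. It states that the overshoot of the norm of an independent sum over a moderately high level is asymptotically exponential. For Gaussian vectors, this follows from the inequality of \citet{ehrhard1983}. For sums, logarithmic tail asymptotics are known in general Banach spaces \citep{ledoux1992}, but they are too coarse for a limit law. The finer results that we know of compare with Gaussian tails and need additional structure, such as a Hilbert norm or a bound on the dimension \citep{yurinsky1995,kuchibhotla2021}. We obtain the ratio of two tail probabilities without approximating either of them.

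The results are stated in Section~\ref{sec:method} and proved in Sections~\ref{sec:proof1} to~\ref{sec:proof3}.

\section{Methodology}\label{sec:method}

Let $V$ be a real separable Banach space with dual $V^*$, and write $\|Y\|_{(p)}=(\ex\|Y\|^p)^{1/p}$. Given a kernel $K$ and a bandwidth $h=h_n$, set
\[
M=nh,\qquad I_n=[h,1-h],\qquad x_i=\frac{i-nt}{M},\qquad S_j=\frac1M\sum_{i=1}^n x_i^jK(x_i).
\]
The local linear estimators of $\mu$ and its derivative $D\mu$ are
\[
\hat\mu_h(t)=\frac1M\sum_{i=1}^n\frac{S_2-S_1x_i}{S_0S_2-S_1^2}K(x_i)X_i,\qquad
\widehat{D\mu}_h(t)=\frac1{Mh}\sum_{i=1}^n\frac{S_0x_i-S_1}{S_0S_2-S_1^2}K(x_i)X_i,
\]
and the Jackknife estimator is $\tilde\mu_n=2\hat\mu_{h/\sqrt2}-\hat\mu_h$. We treat $\hat\mu^{(0)}=\tilde\mu_n$ and $\hat\mu^{(1)}=\widehat{D\mu}_h$ together. With $\kappa_2=\int x^2K(x)\diff x$, their equivalent kernels are
\[
K_0(x)=2\sqrt2K(\sqrt2x)-K(x),\qquad K_1(x)=xK(x)/\kappa_2 .
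\]
Fix $\nu\in\{0,1\}$ and define the maximal deviation
\[
T_n=\sqrt{nh^{1+2\nu}}\,\sup_{t\in I_n}\big\|\hat\mu^{(\nu)}(t)-\ex\hat\mu^{(\nu)}(t)\big\| .
\]

The errors are locally stationary in the sense of \citet{zhou2009}. That is, $\eps_i=\eps_i(i/n)$, where $\eps_i(s)=G(s;\eta_i,\eta_{i-1},\dots)$ for a measurable map $G$ and i.i.d.\ innovations $(\eta_i)_{i\in\Z}$. We write $\eps_i^m(s)=\ex[\eps_i(s)\mid\eta_{i-m+1},\dots,\eta_i]$.

\begin{assumption}\label{assump}
There are constants $p>2$, $C,\gamma,\vartheta>0$ and $\rho\in(0,1)$ such that the following holds.
\begin{enumerate}
\item\label{a:kern} The kernel $K$ is a symmetric, Lipschitz continuous probability density on $\R$ that vanishes outside $[-1,1]$, and $n^{2/p+\vartheta}\le nh\le n^{1-\vartheta}$ for large $n$.
\item\label{a:dep} For all $s,t\in[0,1]$ and $m\ge1$, we have $\ex\eps_0(s)=0$ and
\[
\|\eps_0(s)\|_{(p)}\le C,\qquad \|\eps_0(s)-\eps_0(t)\|_{(2)}\le C|s-t|^\gamma,\qquad \|\eps_0(s)-\eps_0^m(s)\|_{(2)}\le C\rho^m .
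\]
\item\label{a:growth} There is a non-decreasing function $\omega(k)=o(\sqrt{k\log k})$ such that, for all finite $A\subset\Z$ and all $t,s_i\in[0,1]$,
\[
\ex\Big\|\sum_{i\in A}\eps_i(t)\Big\|\le\omega(|A|),\qquad
\ex\Big\|\sum_{i\in A}\big(\eps_i(s_i)-\eps_i(t)\big)\Big\|\le\max_{i\in A}|s_i-t|^\gamma\,\omega(|A|).
\]
\item\label{a:var} With $\sigma^2(t,f)=\sum_{k\in\Z}\Cov\big(f(\eps_0(t)),f(\eps_k(t))\big)$, the number
\[
\sigma^2=\sup\{\sigma^2(t,f):t\in[0,1],\ f\in V^*,\ \|f\|\le1\}
\]
is positive.
\end{enumerate}
\end{assumption}

A second assumption is needed only to remove the bias.

\begin{assumption}\label{assump:bias}
The mean $\mu$ has a Lipschitz continuous second Fr\'echet derivative, and $nh^7\le n^{-\vartheta}$ for large $n$.
\end{assumption}

\begin{remark}
For i.i.d.\ errors, part~\ref{a:growth} of Assumption~\ref{assump} reduces to
\begin{equation}\label{eq:iid}
\ex\|\eps_1+\dots+\eps_k\|=o\big(\sqrt{k\log k}\big),
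\end{equation}
which holds whenever the central limit theorem does.

For dependent errors, part~\ref{a:growth} is automatic if part~\ref{a:dep} holds in the norm of a separable space of type~2 that is continuously embedded in $V$. To see this, write $\eps_i=\eps_i^1+\sum_{j\ge1}(\eps_i^{2^j}-\eps_i^{2^{j-1}})$. The $j$-th terms are independent within residue classes modulo $2^j$, so their sum over $A$ has expected norm at most $C(2^j|A|)^{1/2}\rho^{2^{j-1}}$. For the differences, $\rho^{2^{j-1}}$ can be replaced by its geometric mean with $\max_i|s_i-t|^\gamma$. This gives part~\ref{a:growth} with $\omega(k)=C\sqrt k$ and exponent $\gamma/2$.

Hence, part~\ref{a:growth} is no restriction in finite dimensions, in Hilbert spaces, or in $L^r$ with $2\le r<\infty$, under any equivalent norm. For $V=L^1([0,1])$, one can use the subspace $L^2([0,1])$. For $V=C([0,1])$, one can use a fractional Sobolev space $W^{s,r}$ with $1/r<s<1/2$, which contains the paths of Brownian motions and Brownian bridges.
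\end{remark}

Our main result is the following limit theorem. Let
\[
u_n=\sqrt{2\log(1/h)},\qquad \sigma_\nu=\sigma\Big(\int K_\nu^2(x)\diff x\Big)^{1/2}.
\]

\begin{theorem}\label{thm:gumbel}
Let $b_n$ denote the $e^{-1}$-quantile of $T_n$. Under Assumption~\ref{assump},
\begin{equation}\label{eq:gumbel}
\frac{b_n}{\sigma_\nu u_n}\to1\qquad\text{and}\qquad
\pr\Big(\frac{u_n}{\sigma_\nu}(T_n-b_n)\le x\Big)\to\exp(-e^{-x})\quad\text{for all }x\in\R .
\end{equation}
If Assumption~\ref{assump:bias} holds as well, $\ex\hat\mu^{(\nu)}(t)$ can be replaced by $D^\nu\mu(t)$ in the definition of $T_n$.
\end{theorem}

To construct confidence bands, we permute blocks of residuals locally in time. The scheme adapts the local block bootstrap of \citet{paparoditis2002} and the block permutations of \citet{kirch2007}. Choose integers $\ell=\ell_n$ and $L=L_n$ with
\begin{equation}\label{eq:tuning}
\ell\ge\log^5n,\qquad L\ge\log^3n,\qquad \ell L=n^{o(1)} .
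\end{equation}
Divide $\{1,\dots,n\}$ into consecutive \emph{blocks} of length $\ell$ and a remainder of fewer than $\ell$ indices. Group the blocks into consecutive \emph{segments}, each containing between $LM$ and $3LM$ indices. On each segment, define the residuals $\hat\eps=X-PX$, where $P$ is the real hat matrix for the least squares fit of a quadratic polynomial in $i$. On the remainder, set $\hat\eps_i=0$.

Let $\Pi$ be the group of permutations of $\{1,\dots,n\}$ that rearrange the blocks within each segment, keep the order inside each block and fix the remainder. For $z\in V^n$ and $\pi\in\Pi$, write $z^\pi=(z_{\pi(i)})_{i=1}^n$ and
\[
\Tc(z)=\sup_{t\in I_n}\Big\|\sum_{i=1}^nw_i(t)z_i\Big\|,\qquad w_i(t)=\frac1{\sqrt M}K_\nu\Big(\frac{i-nt}{M}\Big).
\]
Draw $\pi_1,\dots,\pi_B$ uniformly from $\Pi$, independently of each other and of the data. Let $T^*_{(k)}$ be the $k$-th smallest of the values $\Tc(\hat\eps^{\pi_1}),\dots,\Tc(\hat\eps^{\pi_B})$.

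\begin{theorem}\label{thm:band}
Under Assumptions~\ref{assump} and~\ref{assump:bias}, for all fixed $1\le k\le B$,
\[
\pr\bigg(\big\|\hat\mu^{(\nu)}(t)-D^\nu\mu(t)\big\|\le\frac{T^*_{(k)}}{\sqrt{nh^{1+2\nu}}}\ \text{ for all }t\in I_n\bigg)\to\frac{k}{B+1}.
\]
\end{theorem}

For example, $B=999$ and $k=950$ give asymptotic level $95\%$. No covariance operator has to be estimated. The last theorem shows that the growth condition cannot be weakened, and that Gaussian critical values are not a substitute for the permutations.

\begin{theorem}\label{thm:sharp}
Let $K$ be as in Assumption~\ref{assump}.
\begin{enumerate}
\item Let the errors be i.i.d., centered and not almost surely zero, with $\ex\|\eps_1\|^p<\infty$ for some $p>2$. Then \eqref{eq:gumbel} holds for all bandwidths $h=n^{-\alpha}$ with $0<\alpha<1-2/p$ if and only if \eqref{eq:iid} holds.
\item Let the bandwidths satisfy part~\ref{a:kern} of Assumption~\ref{assump}. There are bounded i.i.d.\ errors in $C([0,1])$ that satisfy Assumption~\ref{assump} and the central limit theorem, and have the following property. If $q_n$ is the quantile of $T_n$, at any fixed level in $(0,1)$, under i.i.d.\ Gaussian errors with the same covariance, then
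\[
\liminf_{n\to\infty}\pr(T_n\le q_n)=0 .
\]
\end{enumerate}
\end{theorem}

These results are asymptotic. We do not derive rates of convergence or study the finite sample choice of $\ell$ and $L$.

\section{Proof of Theorem \ref{thm:gumbel}}\label{sec:proof1}

We first prove the ratio limit theorem for independent sums, and then reduce $T_n$ to such sums. The letters $C$ and $c$ denote positive constants that may change from line to line. We use three known results.

First, let $\xi_1,\dots,\xi_k$ be independent and $Z=\sup_g\sum_ig_i(\xi_i)$, where $g=(g_1,\dots,g_k)$ ranges over a countable family with $\ex g_i(\xi_i)=0$ and $|g_i(\xi_i)|\le\delta$. Let $v=\sup_g\sum_i\ex g_i(\xi_i)^2$. By Theorem~1.1 of \citet{klein2005}, for $0<\lambda\le1/\delta$ and $x>0$,
\begin{align}
\log\ex e^{\lambda Z}&\le\lambda\ex Z+\tfrac12\lambda^2(v+2\delta\ex Z)(1+C\lambda\delta),\label{eq:mgf}\\
\pr(Z\ge\ex Z+x)&\le\exp\Big(-\frac{x^2}{2v+4\delta\ex Z+3\delta x}\Big).\label{eq:tail}
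\end{align}
The norm of a separable Banach space is the supremum over a countable symmetric set $\Dc$ of functionals. For $Z=\|\sum_i\xi_i\|$, we call $v=\sup_{f\in\Dc}\Var f(\sum_i\xi_i)$ the \emph{weak variance}.

Second, let $\Xi$ be a sum of independent centered real variables bounded by $\delta$, whose variance $v$ stays bounded away from $0$ and $\infty$. If $u\to\infty$ and $\delta u\to0$, Kolmogorov's lower bound \citep[Lemma~8.1]{ledoux1991} gives
\begin{equation}\label{eq:kolm}
\pr(\Xi>u)\ge\exp\big(-(1+o(1))u^2/(2v)\big).
\end{equation}

Third, let $\Ent(W)=\ex[W\log W]-\ex W\log\ex W$ for a positive function $W$ of independent variables. Then $\Ent(W)\le\sum_i\ex\Ent_i(W)$, where $\Ent_i$ acts on the $i$-th variable only. Moreover, $\ex[WH]\le\Ent(W)+\ex W\log\ex e^H$ for bounded $H$ \citep[Theorems~4.10 and~4.13]{boucheron2013}.

\begin{proposition}\label{prop:ratio}
For each $n$, let $\Xi=\sum_i\xi_i$ be a finite sum of independent centered random vectors in a separable Banach space, which may depend on $n$. Suppose that $\|\xi_i\|\le\delta$ and that the weak variance of $\Xi$ tends to $1$. If
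\[
u\to\infty,\qquad\delta u\to0,\qquad\ex\|\Xi\|=o(u),
\]
then, for every $x\in\R$,
\[
\frac{\pr(\|\Xi\|>u+x/u)}{\pr(\|\Xi\|>u)}\to e^{-x}.
\]
\end{proposition}

The proof applies Stein's method of exchangeable pairs, in the density form of \citet{chatterjee2011}, under a tilted measure. Since the norm is not smooth, the Stein identity contains a remainder that a Taylor expansion cannot control. Convexity makes this remainder non-negative, and the entropy inequality forces its mean to be small.

\begin{proof}
By \eqref{eq:kolm}, both probabilities are positive for large $n$. By monotone convergence, we can replace $\Dc$ by a finite symmetric subset while changing these probabilities and the weak variance by factors $1+o(1)$. So let $\Dc$ be finite, and set
\[
F=\max_{f\in\Dc}f(\Xi),\qquad Y=u(F-u),\qquad v(f)=\Var f(\Xi).
\]
Let $f^*$ be the first maximizer in a fixed ordering of $\Dc$.

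Let $(\xi_i')$ be an independent copy of $(\xi_i)$, and let $\ex'$ integrate over this copy only. Denote by $D_i$ the change in $F$ when $\xi_i$ is replaced by $\xi_i'$. Then $|D_i|\le2\delta$ and $D_i\ge f^*(\xi_i'-\xi_i)$. Define
\begin{align*}
R&=F+\sum_i\ex'D_i=\sum_i\ex'\big[D_i-f^*(\xi_i'-\xi_i)\big]\ge0,\qquad \Gamma=\tfrac12\sum_i\ex'D_i^2,\\
\Gamma_0&=\tfrac12\sum_i\ex'f^*(\xi_i'-\xi_i)^2=\tfrac12v(f^*)+\tfrac12\sum_if^*(\xi_i)^2 .
\end{align*}
Factoring the difference of squares gives
\begin{equation}\label{eq:gamma}
|\Gamma-\Gamma_0|\le2\delta R .
\end{equation}
Fix $\theta\in(0,\frac12)$. Let $r(y)=\sqrt{1+y^2}$, $\psi(y)=y-\theta r(y)$ and $\phi=e^\psi$, so that $\frac12\le\psi'\le\frac32$. Define the probability measure $\qr$ by $\diff\qr=N^{-1}\phi(Y)\diff\pr$, where $N=\ex\phi(Y)$. All limits below are taken for fixed $\theta$.

\medskip\noindent\emph{Step 1: The tilted measure.}
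We have $e^{-1}\one\{y>0\}\le\phi(y)\le e^y$. By \eqref{eq:mgf}, $\ex e^{\lambda uF}\le\exp(\lambda^2u^2/2+o(u^2))$ for each fixed $\lambda>0$. Together with \eqref{eq:kolm}, this gives
\begin{equation}\label{eq:density}
\log N=-\tfrac12u^2+o(u^2),\qquad \frac{\diff\qr}{\diff\pr}\le\exp\big(uF-\tfrac12u^2+o(u^2)\big).
\end{equation}
Hence $\ex_\qr e^{\pm sY}\le\exp(s^2u^2/2+o(u^2))$ for $s\in(0,1)$. Jensen's inequality yields $\limsup u^{-2}\ex_\qr|Y|\le s/2$, and $s$ is arbitrary. Since $|\psi(y)|\le1+2|y|$, it follows that
\begin{equation}\label{eq:entropy}
\ex_\qr|F/u-1|\to0,\qquad N^{-1}\Ent(\phi(Y))=\ex_\qr\psi(Y)-\log N=\tfrac12u^2+o(u^2).
\end{equation}

For $\epsilon\in(0,1)$, let $F_\epsilon$ be the maximum of $f(\Xi)$ over all $f\in\Dc\cup\{0\}$ with $v(f)\le1-\epsilon$. By \eqref{eq:density} and \eqref{eq:mgf},
\[
\qr\big(v(f^*)\le1-\epsilon\big)\le e^{-u^2/2+o(u^2)}\,\ex e^{uF_\epsilon}\le e^{-\epsilon u^2/2+o(u^2)}\to0 .
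\]
As $v(f^*)\le1+o(1)$, we obtain $\ex_\qr|v(f^*)-1|\to0$.

Next, let $H=\max_{f\in\Dc}|\sum_if(\xi_i)^2-v(f)|$. Symmetrization and the contraction principle \citep[Theorem~4.12]{ledoux1991} give $\ex H\le C\delta\,\ex F$. The centered summands in $H$ are bounded by $\delta^2$ and have total variance at most $C\delta^2$. Thus \eqref{eq:mgf} gives $\log\ex e^{uH/\delta}=\Oc(u^2)$. By the variational inequality for the entropy and \eqref{eq:entropy}, $(u/\delta)\ex_\qr H=\Oc(u^2)$, so that $\ex_\qr H\to0$. Since $|\Gamma_0-v(f^*)|\le H$,
\begin{equation}\label{eq:gamma0}
\ex_\qr|\Gamma_0-1|\to0 .
\end{equation}

\medskip\noindent\emph{Step 2: A Stein identity.}
Let $g$, $g'$ and $g''$ be bounded, and put $\tilde g=g\phi$. Exchanging $\xi_i$ and $\xi_i'$ shows that
\[
\ex\big[D_i\big(\tilde g(Y)+\tilde g(Y+uD_i)\big)\big]=0 .
\]
Moreover, $\tilde g(Y+uD_i)=\tilde g(Y)+uD_i\tilde g'(Y)+\Oc(u^2D_i^2\phi(Y))$. Summing over $i$ and dividing by $2uN$, we get
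\begin{equation}\label{eq:stein0}
\ex_\qr\Big[g(Y)\frac{F-R}{u}\Big]=\ex_\qr\big[(g'+g\psi')(Y)\,\Gamma\big]+\Oc(\delta u)\,\ex_\qr\Gamma .
\end{equation}
For $g=1$, the right-hand side is non-negative for large $n$, because $\psi'\ge\frac12$. Hence $\ex_\qr R\le\ex_\qr F=\Oc(u)$. By \eqref{eq:gamma} and \eqref{eq:gamma0}, this implies $\ex_\qr|\Gamma-1|\to0$. With \eqref{eq:entropy}, the identity \eqref{eq:stein0} becomes
\begin{equation}\label{eq:stein}
\ex_\qr\big[g'(Y)-\theta r'(Y)g(Y)\big]=-\ex_\qr\big[g(Y)R/u\big]+o(1).
\end{equation}

\medskip\noindent\emph{Step 3: The remainder is of order $\theta^2$.}
Let $W$ take values in an interval of length $a$, and let $W'$ be an independent copy. Writing $\Var_s$ for the variance under the density $e^{sW}/\ex e^{sW}$, we have
\[
\Ent(e^W)=\ex e^W\int_0^1s\Var_s(W)\diff s\le\tfrac12e^a\Var(W)\,\ex e^W\le\tfrac14e^{2a}\,\ex\big[e^W(W'-W)^2\big].
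\]
Apply this to $W=\psi(Y)$ as a function of $\xi_i$. Here $a=3\delta u$ and $W'-W=uD_i(\psi'(Y)+\Oc(\delta u))$. Subadditivity of the entropy and $\ex_\qr|\Gamma-1|\to0$ give
\[
N^{-1}\Ent(\phi(Y))\le\tfrac12u^2\big(\ex_\qr\psi'(Y)^2+o(1)\big).
\]
Comparing with \eqref{eq:entropy}, we find
\[
1-o(1)\le\ex_\qr\psi'(Y)^2\le1-2\theta\,\ex_\qr r'(Y)+\theta^2 .
\]
Therefore, by \eqref{eq:stein} with $g=1$,
\begin{equation}\label{eq:R}
\ex_\qr[R/u]=\theta\,\ex_\qr r'(Y)+o(1)\le\tfrac12\theta^2+o(1).
\end{equation}

\medskip\noindent\emph{Step 4: Solving the Stein equation.}
Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ near $-\infty$ and equal to $1$ near $+\infty$. The function $k=\chi/\phi$ is bounded, has a bounded derivative, and satisfies $\int k\le C_\chi$. Here and below, $C_\chi$ does not depend on $\theta$. Let $c_\theta=(\int e^{-\theta r})^{-1}$, which lies in $[\theta/2,\theta]$, and define
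\[
\bar k=c_\theta\int ke^{-\theta r}=c_\theta\int\chi(y)e^{-y}\diff y,\qquad
g(y)=\int_{-\infty}^y\big(k(z)-\bar k\big)e^{\theta r(y)-\theta r(z)}\diff z .
\]
Then $g'-\theta r'g=k-\bar k$. For $z\le y\le0$, we have $r(z)-r(y)\ge\max\{0,|z-y|-1\}$, and hence $|g(y)|\le\int k+2\bar k/\theta\le C_\chi$. For $y\ge0$, the same bound follows by writing $-g(y)$ as the integral over $(y,\infty)$. By the differential equation, $g'$ and $g''$ are bounded too.

Since $R\ge0$, \eqref{eq:stein} and \eqref{eq:R} give $|\ex_\qr k(Y)-\bar k|\le C_\chi\theta^2+o(1)$. Dividing by $c_\theta$,
\[
\Big|\frac{\ex\chi(Y)}{c_\theta N}-\int\chi(y)e^{-y}\diff y\Big|\le C_\chi\theta+o(1).
\]
For two such functions, the ratio $\ex\chi_1(Y)/\ex\chi_2(Y)$ does not depend on $\theta$. Letting first $n\to\infty$ and then $\theta\to0$ shows that it converges to $\int\chi_1e^{-y}\diff y\big/\int\chi_2e^{-y}\diff y$. The proposition follows by approximating $\one_{(x,\infty)}$ and $\one_{(0,\infty)}$ from above and below.
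\end{proof}

We now return to model \eqref{eq:model} and rescale the errors such that $\sigma_\nu=1$. Note that $u_n$ is of exact order $\sqrt{\log n}$. Since $K$ is Lipschitz continuous, $S_j=\int x^jK(x)\diff x+\Oc(1/M)$ uniformly on $I_n$. Hence, the weights of $\sqrt{nh^{1+2\nu}}\,\hat\mu^{(\nu)}(t)$ equal $w_i(t)+\Oc(M^{-3/2})$, and they vanish outside the \emph{window} $\{i:|i-nt|\le M\}$. It follows that
\begin{equation}\label{eq:lin}
|T_n-\Tc(\eps)|\le CM^{-1/2}\max_{i\le n}\|\eps_i\|=\Oc_\pr(n^{-\vartheta/2}).
\end{equation}
We also note that $\Tc$ is a seminorm with $\Tc(z)\le C\sqrt M\max_i\|z_i\|$.

Let $m=\lceil\log^2n\rceil$ and $\tau=n^{1/p}\log n$. Let $\zeta_i(s)$ be the truncated variable $\eps_i^m(s)\one\{\|\eps_i^m(s)\|\le\tau\}$ minus its mean. We have $n\tau^{-p}\to0$ and $\tau^{1-p}\le n^{-1/2}$, and $\rho^m$ decays faster than any power of $n$. Thus part~\ref{a:dep} of Assumption~\ref{assump} gives
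\begin{equation}\label{eq:trunc}
\begin{gathered}
\ex\|\eps_i(s)-\zeta_i(s)\|\le Cn^{-1/2},\qquad\|\eps_i(s)-\zeta_i(s)\|_{(2)}\le Cn^{-c},\\
\max_{i\le n}\|\eps_i-\zeta_i(i/n)\|=\Oc_\pr(n^{-1/2}).
\end{gathered}
\end{equation}

For real weights $|a_i|\le a$, times $s_i\in[0,1]$ and $\|f\|\le1$, we claim that
\begin{equation}\label{eq:A1}
\ex\Big\|\sum_{i\in A}a_i\zeta_i(s_i)\Big\|\le Ca\Big(\omega(|A|)+\frac{|A|}{\sqrt n}\Big),\qquad
\Var\sum_{i\in A}a_if(\zeta_i(s_i))\le Ca^2|A| .
\end{equation}
If $|s_i-t|\le n^{-\vartheta/2}$ for all $i\in A$, the differences $z_i=\zeta_i(s_i)-\zeta_i(t)$ satisfy
\begin{equation}\label{eq:A2}
\ex\Big\|\sum_{i\in A}a_iz_i\Big\|\le Ca\Big(n^{-c}\omega(|A|)+\frac{|A|}{\sqrt n}\Big),\qquad
\Var\sum_{i\in A}a_if(z_i)\le Cn^{-c}a^2|A| .
\end{equation}
By convexity, it suffices to bound the expectations for $a_i=\pm a$, where they follow from part~\ref{a:growth} and \eqref{eq:trunc}. For the variances, note that the covariances vanish at lags $k\ge m$. At smaller lags, part~\ref{a:dep} and \eqref{eq:trunc} bound them by $C(\rho^k+n^{-c})$ in \eqref{eq:A1} and by $Cn^{-c}$ in \eqref{eq:A2}.

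Fix blocks and segments as in Section~\ref{sec:method}. Let $\Gc$ consist of the first $m$ indices of every block and of the remainder. Define
\[
y_i=\zeta_i(t_i)\ \text{ for }i\notin\Gc,\qquad y_i=0\ \text{ for }i\in\Gc,\qquad U(t)=\sum_{i=1}^nw_i(t)y_i,
\]
where $nt_i$ is the first index of the segment containing $i$. The blocks of $y$ are independent, and those in the same segment are identically distributed. Therefore,
\begin{equation}\label{eq:inv}
y^\pi\text{ has the same law as }y\text{ for every }\pi\in\Pi .
\end{equation}
Further, $U$ is a sum of independent centered contributions of the blocks. Each of them is bounded in norm, uniformly in $t$, by $\delta=C\ell\tau M^{-1/2}$, and $\delta\le n^{-\vartheta/3}$ for large $n$.

\begin{proposition}\label{prop:approx}
Uniformly in $\pi\in\Pi$, it holds that $\Tc(\eps^\pi-y^\pi)=\Oc_\pr(1/\log n)$.
\end{proposition}

\begin{proof}
Decompose
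\[
\eps_i-y_i=\big(\eps_i-\zeta_i(\tfrac in)\big)+\zeta_i(\tfrac in)\one\{i\in\Gc\}+\big(\zeta_i(\tfrac in)-\zeta_i(t_i)\big)\one\{i\notin\Gc\}.
\]
By \eqref{eq:trunc}, the first term contributes $\Oc_\pr(\sqrt h)$. Let $z$ be one of the two other arrays and fix $t$. The contributions of the blocks and the remainder to $\sum_iw_i(t)z_{\pi(i)}$ are independent, centered and bounded by $C\delta$.

The image of a window under $\pi$ contains at most $CMm/\ell\le CM/\log^3n$ indices from $\Gc$, and it meets at most two segments. We apply \eqref{eq:A1} to the second array, and \eqref{eq:A2} on each of the two segments to the third. In both cases, the sum has expected norm at most $C/\log n$ and weak variance at most $C/\log^3n$. By \eqref{eq:tail}, its norm exceeds $C'/\log n$ with probability at most $n^{-2}$, if $C'$ is large enough.

Now take a union bound over the points $t\in I_n\cap n^{-1}\Z$. Moving $t$ by at most $1/n$ changes the sum by at most $C\tau M^{-1/2}$, which is negligible.
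\end{proof}

\begin{proposition}\label{prop:local}
\begin{enumerate}
\item Uniformly in $t\in I_n$ and $\|f\|\le1$, we have $\Var f(U(t))=\sigma^2(t,f)/\sigma^2+o(1)$.
\item Uniformly over intervals $J\subset I_n$ of length at most $3Lh\lceil\log n\rceil$, we have $\ex\sup_{t\in J}\|U(t)\|=o(u_n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:A1} and \eqref{eq:A2}, the $L^2$-distance between $f(U(t))$ and $\sum_iw_i(t)f(\zeta_i(t))$ tends to $0$ uniformly. The latter sum has variance
\[
\sum_{|k|<m}\Cov\big(f(\zeta_0(t)),f(\zeta_k(t))\big)\Big(\int K_\nu^2+\Oc(m/M)\Big).
\]
The first claim follows from \eqref{eq:trunc}, since $\int K_\nu^2=\sigma^{-2}$ by our normalization.

For the second claim, assume first that $J$ has length at most $h$. The windows of the points in $J$ lie in a set $A$ of at most $3M+1$ consecutive indices. Summation by parts gives
\[
\sup_{t\in J}\|U(t)\|\le CM^{-1/2}\max_k\Big\|\sum_{i\in A,\,i\le k}y_i\Big\| .
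\]
Restricting $k$ to the ends of blocks changes the maximum by at most $2\ell\tau$. By symmetrization and L\'evy's inequality, the restricted maximum has expectation at most $4\ex\|\sum_{i\in A}y_i\|$. By \eqref{eq:A1}, this is $o(\sqrt{M\log M})$, as required.

A general $J$ is a union of $k=n^{o(1)}$ such intervals. By \eqref{eq:mgf} with $\lambda=\sqrt{\log(2k)}$, taking the maximum over them adds at most $C\sqrt{\log(2k)}=o(u_n)$ to the expectation.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:gumbel}}~~
For a closed interval $J$ as in Proposition~\ref{prop:local}, the variable $Z_J=\sup_{t\in J}\|U(t)\|$ is the norm of an independent sum in $C(J;V)$. We use norming functionals of the form $x\mapsto f(x(t))$, so that its weak variance $v_J$ is at most $1+o(1)$. For fixed $\lambda,v>0$, Proposition~\ref{prop:local} and \eqref{eq:tail} give
\begin{equation}\label{eq:local}
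\pr\big(Z_J>(\lambda+o(1))u_n\big)\le h^{\lambda^2/v-o(1)}\qquad\text{uniformly over all $J$ with }v_J\le v+o(1).
\end{equation}

We first show that $\Tc(y)/u_n\to1$ in probability. The upper bound follows from \eqref{eq:local} by covering $I_n$ with at most $1/h$ intervals of length $h$. For the lower bound, let $\epsilon\in(0,1)$. Since $\sigma^2(\cdot,f)$ is continuous, there are a functional $f$ with $\|f\|\le1$ and an interval on which $\sigma^2(t,f)\ge(1-\epsilon)\sigma^2$. This interval contains at least $c/h$ points of $I_n$ at mutual distance at least $3h$. At these points, the variables $f(U(t))$ are independent. By \eqref{eq:kolm}, each exceeds $(1-\epsilon)u_n$ with probability at least $h^{1-\epsilon+o(1)}$, so one of them does with probability tending to $1$.

Next, we split $\Tc(y)$ into independent maxima. Number the segments consecutively, and assign $t\in I_n$ to the segment containing $\lceil nt\rceil$. Let $d=\lceil\log n\rceil$, and let $\hat t$ be the smallest maximizer of $\|U(t)\|$. By averaging, there is a residue $a$ such that $\hat t$ is assigned to a segment numbered $a$ or $a+1$ modulo $d$ with probability at most $2/d$. Remove all points assigned to these segments. The closure of the remaining set consists of at most $1/h$ intervals $J_j$, to which Proposition~\ref{prop:local} applies. The variables $Z_j=Z_{J_j}$ are independent, and
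\begin{equation}\label{eq:cut}
\pr\big(\Tc(y)\ne\max_jZ_j\big)\le2/d .
\end{equation}

Define $\Lambda(u)=\sum_j\pr(Z_j>u)$. We claim that, for every sequence $u\sim u_n$ and every $x\in\R$,
\begin{equation}\label{eq:Lambda}
\Lambda(u+x/u_n)=\big(e^{-x}+o(1)\big)\Lambda(u)+o(1).
\end{equation}
By \eqref{eq:local}, the indices $j$ with $v_{J_j}\le1-\epsilon$ contribute $o(1)$ to both sides for each fixed $\epsilon>0$. The same is then true for some sequence $\epsilon_n\to0$. Proposition~\ref{prop:ratio} applies along every sequence of the other indices, and hence uniformly to all of them. By monotonicity in $x$, its conclusion also holds with $x/u_n$ in place of $x/u$. This proves \eqref{eq:Lambda}.

Let $\beta_n=\inf\{u:\Lambda(u)\le1\}$ and $\epsilon\in(0,1)$. By \eqref{eq:local},
\[
\Lambda\big((1+\epsilon)u_n\big)\to0\qquad\text{and}\qquad\max_j\pr\big(Z_j>(1-\epsilon)u_n\big)\to0 .
\]
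Since $\max_jZ_j/u_n\to1$ in probability, independence forces $\Lambda((1-\epsilon)u_n)\to\infty$. Thus $\beta_n\sim u_n$. Moreover, $\Lambda(\beta_n)\le1<\Lambda(\beta_n+x/u_n)$ for all $x<0$. By \eqref{eq:Lambda}, we obtain first $\Lambda(\beta_n)\to1$ and then
\begin{equation}\label{eq:intensity}
\Lambda(\beta_n+x/u_n)\to e^{-x}\qquad\text{for all }x\in\R .
\end{equation}
Consequently,
\[
\pr\big(\max_jZ_j\le\beta_n+x/u_n\big)=\prod_j\big(1-\pr(Z_j>\beta_n+x/u_n)\big)\to\exp(-e^{-x}).
\]
By \eqref{eq:lin}, Proposition~\ref{prop:approx} and \eqref{eq:cut}, $T_n=\max_jZ_j+o_\pr(1/u_n)$. So $u_n(T_n-\beta_n)$ has a Gumbel limit, and convergence of quantiles gives $u_n(b_n-\beta_n)\to0$. This proves \eqref{eq:gumbel}.

Finally, let Assumption~\ref{assump:bias} hold. Local linear estimators reproduce affine functions, so a Taylor expansion as in \citet{heinrichs2025} gives, uniformly on $I_n$,
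\[
\ex\hat\mu_h-\mu=\tfrac12\kappa_2h^2D^2\mu+\Oc(h^3+h^2/M),\qquad
\ex\widehat{D\mu}_h-D\mu=\Oc(h^2+h/M).
\]
The Jackknife cancels the term in $D^2\mu$. For both values of $\nu$, the normalized bias is therefore $\Oc(\sqrt{nh^7}+M^{-1/2})=o(1/u_n)$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:band}}\label{sec:proof2}

We keep the notation of Section~\ref{sec:proof1}. The next proposition rules out ties between the original and the permuted statistics.

\begin{proposition}\label{prop:indep}
If $\pi$ is uniform on $\Pi$ and independent of $y$, then $u_n(\Tc(y)-\beta_n)$ and $u_n(\Tc(y^\pi)-\beta_n)$ converge jointly to two independent Gumbel variables.
\end{proposition}

\begin{proof}
The blocks met by a window lie in a run of $k=\lceil3M/\ell\rceil$ consecutive blocks, and each segment has at least $Lk/4$ blocks. Fix a small $\epsilon>0$. Call $\pi$ \emph{good} if, for any two such runs, it maps at most $\epsilon k$ blocks of the first run into the second. Any $j$ given blocks are all mapped into a given run with probability at most $(4/L)^j$. Hence $\pi$ fails to be good with probability at most $n^22^k(4/L)^{\epsilon k}\to0$. It therefore suffices to prove the claim along every deterministic sequence of good permutations.

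Define $U^\pi$ and $Z_j^\pi$ from $y^\pi$, using the same intervals $J_j$. By \eqref{eq:inv}, they also satisfy \eqref{eq:cut} and \eqref{eq:intensity}. The pair $(Z_j,Z_j^\pi)$ depends only on the segments forming $J_j$ and on one further segment on either side. Since two segments were removed between consecutive intervals, these pairs are independent.

For any $t,t'\in I_n$, the sums $U(t)$ and $U^\pi(t')$ share at most $\epsilon k$ blocks. By \eqref{eq:A1} and the Cauchy--Schwarz inequality,
\[
\big|\Cov\big(f(U(t)),f'(U^\pi(t'))\big)\big|\le C\epsilon\qquad\text{for }\|f\|,\|f'\|\le1 .
\]
Now $Z_j+Z_j^\pi$ is the norm of the independent sum $(U,U^\pi)$ in the $\ell_1$-sum of two copies of $C(J_j;V)$. Its mean is $o(u_n)$, and its weak variance is at most $2+C\epsilon+o(1)\le3$ for small $\epsilon$. For $u=\beta_n+x/u_n$ and $u'=\beta_n+x'/u_n$, inequality \eqref{eq:tail} yields
\[
\sum_j\pr(Z_j>u,\ Z_j^\pi>u')\le h^{-1}h^{4/3-o(1)}\to0 .
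\]
By \eqref{eq:intensity}, $\sum_j\pr(Z_j>u\text{ or }Z_j^\pi>u')\to e^{-x}+e^{-x'}$, and the summands tend to $0$ uniformly. Independence of the pairs and \eqref{eq:cut} complete the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:band}}~~
On each segment, $\hat\eps-\eps=(\mu-P\mu)-P\eps$. The matrix $P$ reproduces quadratic polynomials and has entries of order $1/(LM)$. Hence $\mu-P\mu=\Oc(L^3h^3)$ uniformly.

To bound $P\eps$, replace $\eps_j$ by $\zeta_j(j/n)$ using \eqref{eq:trunc}, and sum separately over odd and even blocks. Each entry of $\sqrt{LM}\,P\eps$ then splits into two independent sums. By \eqref{eq:A1}, they have expected norm $\Oc(\sqrt{\log n})$ and bounded weak variance, and their summands are $\Oc(\delta)$. By \eqref{eq:tail} and a union bound,
\[
\max_i\|(P\eps)_i\|=\Oc_\pr\big(\sqrt{\log n/(LM)}\big).
\]
Adding the contribution of the remainder, we obtain from \eqref{eq:tuning} and Assumption~\ref{assump:bias} that
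\[
\max_{\pi\in\Pi}\Tc(\hat\eps^\pi-\eps^\pi)=\Oc_\pr\Big(L^3\sqrt{nh^7}+\sqrt{\log n/L}+\delta\Big)=o_\pr(1/u_n).
\]
By Proposition~\ref{prop:approx}, $\Tc(\hat\eps^{\pi_b})=\Tc(y^{\pi_b})+o_\pr(1/u_n)$ for $b=1,\dots,B$. As shown in Section~\ref{sec:proof1}, the normalized maximal distance between $\hat\mu^{(\nu)}$ and $D^\nu\mu$ equals $\Tc(y)+o_\pr(1/u_n)$.

Since $\Pi$ is a group, \eqref{eq:inv} implies that the vector
\[
u_n\big(\Tc(y)-\beta_n,\ \Tc(y^{\pi_1})-\beta_n,\ \dots,\ \Tc(y^{\pi_B})-\beta_n\big)
\]
is exchangeable. It is tight, and by Proposition~\ref{prop:indep} the coordinates of every subsequential limit are almost surely distinct. The rank of the first coordinate of such a limit is therefore uniform on $\{1,\dots,B+1\}$. By the portmanteau theorem, the coverage probability converges to the probability that this rank is at most $k$, which is $k/(B+1)$.\hfill$\blacksquare$

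\section{Proof of Theorem \ref{thm:sharp}}\label{sec:proof3}

\noindent\textbf{Proof of part 1}~~
Sufficiency follows from Theorem~\ref{thm:gumbel}. Conversely, assume \eqref{eq:gumbel} for $h=n^{-\alpha}$ with $\alpha<\min\{1/2,1-2/p\}$, and let $W=\|\sum_iw_i(1/2)\eps_i\|$. By \eqref{eq:lin}, $\pr(W\le2\sigma_\nu u_n)\to1$. The Efron--Stein inequality gives $\Var W\le C$. Hence $\ex W\le C\sqrt{\alpha\log n}$ for large $n$, where $C$ does not depend on $\alpha$.

At least $cM$ of the weights $w_i(1/2)$ have modulus at least $cM^{-1/2}$. Independent centered vectors $z_i$ satisfy $\ex\|\sum_ia_iz_i\|\le2\max_i|a_i|\,\ex\|\sum_iz_i\|$. Applying this to $z_i=w_i(1/2)\eps_i$ gives
\[
\ex\|\eps_1+\dots+\eps_k\|\le C\sqrt{\alpha M\log n}\qquad\text{for }k\le cM .
\]
Given $k$, take the smallest $n$ with $cn^{1-\alpha}\ge k$. It follows that
\[
\limsup_{k\to\infty}\frac{\ex\|\eps_1+\dots+\eps_k\|}{\sqrt{k\log k}}\le C\sqrt\alpha,
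\]
and \eqref{eq:iid} follows as $\alpha\to0$.\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of part 2}~~
By the Banach--Mazur theorem, every separable Banach space embeds isometrically in $C([0,1])$. We may therefore construct the errors in any such space. The construction uses one component for each of a sparse sequence of sample sizes, a device familiar from examples of slow convergence in the central limit theorem.

Let $\kappa=\int|K_\nu|$, and let $q\in(0,\frac14)$ be a constant to be specified. We choose $n_1<n_2<\dots$ recursively, such that $M_k=n_kh_{n_k}$ increases and $M_k\ge\log n_k\ge1$. Set
\[
d_k=\lceil q^{-4M_k}\rceil,\qquad a_k=2^{-k}M_k^{-1/2},
\]
and let $V$ be the $\ell_1$-sum of the spaces $\ell_\infty^{d_k}$, $k\ge1$. The errors are i.i.d.\ with independent coordinates. A coordinate of the $k$-th component equals $\pm a_k$ with probability $q$ each, and $0$ otherwise. Let $\eps_i^G$ be i.i.d.\ centered Gaussian errors with the same covariance.

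Clearly $\|\eps_i\|\le1$. For both error sequences, the $k$-th component of a sum of $j$ errors has expected norm at most
\[
a_k\sqrt{2j\log(2d_k)}\le2^{-k}\sqrt{10j\log(1/q)} .
\]
Hence $\eps_i^G$ takes values in $V$, with moments bounded independently of the choice of $(n_k)$, and Assumption~\ref{assump} holds. The normalized sums are uniformly approximated in $L^1$ by finite-dimensional projections, so the central limit theorem holds as well.

Let $k\ge2$ and suppose that $n_1,\dots,n_{k-1}$ are fixed. We study the kernel-weighted sums at the sample size $n=n_k$ as $n_k\to\infty$. All bounds are uniform in the later choices.

\emph{Components $1,\dots,k-1$.} They form a fixed finite-dimensional space. Let $s^2$ be $\int K_\nu^2$ times the maximal variance of $f(\eps_1)$ over its dual unit ball, and let $\epsilon>0$. For a maximizing $f$, consider the independent variables $\sum_iw_i(t)f(\eps_i)$ at $c/h$ points $t$ of mutual distance at least $3h$. They have variance $s^2+\Oc(1/M)$ and summands of order $M^{-1/2}=o(u_n^{-3})$. By the Cram\'er-type theorem of \citet{feller1943}, their tail probabilities at $su_n-\epsilon$ are asymptotically equivalent to the normal ones, which are of larger order than $h$. So one of them exceeds $su_n-\epsilon$ with probability tending to $1$.

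For the Gaussian errors, the field $(t,f)\mapsto\sum_iw_i(t)f(\eps_i^G)$ has $L^2$-increments at most $C(|t-t'|/h+\|f-f'\|)$. By Dudley's entropy bound, its index set can be covered by $C_\epsilon/h$ cells, on each of which the expected supremum is at most $\epsilon$. By Gaussian concentration and a union bound, the field stays below $su_n+2\epsilon$ with probability tending to $1$.

\emph{Component $k$ of the original errors.} A window contains at most $3M_k$ indices. Outside an event of probability at most $n2^{3M_k}\exp(-q^{-M_k})\to0$, every sign pattern on every window occurs in one of the $d_k$ coordinates. The $k$-th component of $\sum_iw_i(t)\eps_i$ then has norm
\[
a_k\sum_i|w_i(t)|=2^{-k}(\kappa+o(1))\qquad\text{for all }t\in I_n\text{ simultaneously.}
\]

\emph{Components $j\ge k$ of the Gaussian errors.} For independent standard normal variables $g_i$, the supremum $\sup_t|\sum_iw_i(t)g_i|$ has mean at most $C\sqrt{\log n}$ and is a $C$-Lipschitz function of $(g_i)$. By Gaussian concentration, the maximal norm over $t$ of the $j$-th component has variance at most $Ca_j^2$ and mean at most
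\[
Ca_j\sqrt q\,\big(\sqrt{\log n}+\sqrt{\log(2d_j)}\big)\le C2^{-j}\sqrt{q\log(1/q)} .
\]
Here $C$ depends only on $K_\nu$. Fix $q$ so small that the last bound is at most $2^{-j}\kappa/5$. By Chebyshev's inequality, the sum of these independent maxima over $j\ge k$ is at most $2^{-k}\kappa/2$ with probability tending to $1$.

The norm of $V$ is the sum of the norms of the components. Take $\epsilon=2^{-k}\kappa/20$ and $z_k=su_{n_k}+\frac34\,2^{-k}\kappa$. By the three preceding bounds and \eqref{eq:lin}, we can choose $n_k$ so large that $\pr(T_{n_k}\le z_k)$ is at most $1/k$ under the original errors and at least $1-1/k$ under the Gaussian errors. Then $q_{n_k}\le z_k$ for large $k$, and $\pr(T_{n_k}\le q_{n_k})\to0$.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem[Bastian and Dette(2024)]{bastian2024}
P.~Bastian and H.~Dette. Gradual changes in functional time series. arXiv:2407.07996, 2024.

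\bibitem[Bastian and Kutta(2026)]{bastian2026}
P.~Bastian and T.~Kutta. Simultaneous inference for partially observed functional time series. arXiv:2606.31269, 2026.

\bibitem[Bickel and Rosenblatt(1973)]{bickel1973}
P.~J. Bickel and M.~Rosenblatt. On some global measures of the deviations of density function estimates. \emph{The Annals of Statistics}, 1:1071--1095, 1973.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[B\"ucher et~al.(2021)]{bucher2021}
A.~B\"ucher, H.~Dette, and F.~Heinrichs. Are deviations in a gradually varying mean relevant? A testing approach based on sup-norm estimators. \emph{The Annals of Statistics}, 49:3583--3617, 2021.

\bibitem[Chatterjee and Shao(2011)]{chatterjee2011}
S.~Chatterjee and Q.-M. Shao. Nonnormal approximation by Stein's method of exchangeable pairs with application to the Curie--Weiss model. \emph{The Annals of Applied Probability}, 21:464--483, 2011.

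\bibitem[Chernozhukov et~al.(2014)]{cck2014}
V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Anti-concentration and honest, adaptive confidence bands. \emph{The Annals of Statistics}, 42:1787--1818, 2014.

\bibitem[Dette and Wu(2021)]{dette2021}
H.~Dette and W.~Wu. Confidence surfaces for the mean of locally stationary functional time series. arXiv:2109.03641, 2021.

\bibitem[Ehrhard(1983)]{ehrhard1983}
A.~Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Mathematica Scandinavica}, 53:281--301, 1983.

\bibitem[Feller(1943)]{feller1943}
W.~Feller. Generalization of a probability limit theorem of Cram\'er. \emph{Transactions of the American Mathematical Society}, 54:361--372, 1943.

\bibitem[Gin\'e et~al.(2004)]{gine2004}
E.~Gin\'e, V.~Koltchinskii, and L.~Sakhanenko. Kernel density estimators: convergence in distribution for weighted sup-norms. \emph{Probability Theory and Related Fields}, 130:167--198, 2004.

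\bibitem[Heinrichs(2025)]{heinrichs2025}
F.~Heinrichs. A note on local linear regression for time series in Banach spaces. arXiv:2503.15039, 2025.

\bibitem[Heinrichs and Rodr\'iguez(2026)]{heinrichs2026}
F.~Heinrichs and L.-A. Rodr\'iguez. A functional central limit theorem for locally stationary time series in Banach spaces. arXiv:2609.25791, 2026.

\bibitem[Kirch(2007)]{kirch2007}
C.~Kirch. Block permutation principles for the change analysis of dependent data. \emph{Journal of Statistical Planning and Inference}, 137:2453--2474, 2007.

\bibitem[Klein and Rio(2005)]{klein2005}
T.~Klein and E.~Rio. Concentration around the mean for maxima of empirical processes. \emph{The Annals of Probability}, 33:1060--1077, 2005.

\bibitem[Kuchibhotla et~al.(2021)]{kuchibhotla2021}
A.~K. Kuchibhotla, S.~Mukherjee, and D.~Banerjee. High-dimensional CLT: improvements, non-uniform extensions and large deviations. \emph{Bernoulli}, 27:192--217, 2021.

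\bibitem[Ledoux(1992)]{ledoux1992}
M.~Ledoux. Sur les d\'eviations mod\'er\'ees des sommes de variables al\'eatoires vectorielles ind\'ependantes de m\^eme loi. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 28:267--280, 1992.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Paparoditis and Politis(2002)]{paparoditis2002}
E.~Paparoditis and D.~N. Politis. Local block bootstrap. \emph{Comptes Rendus Math\'ematique}, 335:959--962, 2002.

\bibitem[Rhee and Talagrand(1984)]{rhee1984}
W.~S. Rhee and M.~Talagrand. Bad rates of convergence for the central limit theorem in Hilbert space. \emph{The Annals of Probability}, 12:843--850, 1984.

\bibitem[Wu and Zhao(2007)]{wu2007}
W.~B. Wu and Z.~Zhao. Inference of trends in time series. \emph{Journal of the Royal Statistical Society, Series B}, 69:391--410, 2007.

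\bibitem[Yurinsky(1995)]{yurinsky1995}
V.~Yurinsky. \emph{Sums and Gaussian Vectors}. Springer, 1995.

\bibitem[Zhou and Wu(2009)]{zhou2009}
Z.~Zhou and W.~B. Wu. Local linear quantile estimation for nonstationary time series. \emph{The Annals of Statistics}, 37:2696--2729, 2009.

\bibitem[Zhou and Wu(2010)]{zhou2010}
Z.~Zhou and W.~B. Wu. Simultaneous inference of linear models with time varying coefficients. \emph{Journal of the Royal Statistical Society, Series B}, 72:513--531, 2010.

\end{thebibliography}

\end{document}
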